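\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\let\Re\undefined
\let\Im\undefined
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{A matrix equilibrium problem for type I determinants\\ and the normal matrix model with insertions}
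\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian normal matrix model of size $n$ with finitely many insertions $\det(a_j-M)^{m_j}$ and $\det(b_k-M^*)^{l_k}$. The size and the integer exponents are proportional to a large parameter $N$. The complex positions $a_j$ and $b_k$ are unrelated, so the weight is in general not positive. We prove that the free energy $N^{-2}\log|Z_N|$ converges in $L^1_{\rm loc}$ as a function of the positions. The limit is given by the infimum of a renormalized Dirichlet energy over Hermitian matrix fields whose eigenspaces can change only where eigenvalues meet. One formula covers any finite number of insertions and all phases, and no contours or spectral curve have to be found in advance. It follows that the zeros of $Z_N$ have a limiting distribution.

The result is a special case of a theorem on determinants of type I Hermite--Pad\'e problems for exponentials, of any fixed rank, under a nondegeneracy condition on the multi-indices. Another case is the Harish-Chandra--Itzykson--Zuber integral with finitely many distinct complex eigenvalues, again in the sense of $L^1_{\rm loc}$.
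\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The normal matrix model with insertions}

Let $M$ be an $n\times n$ matrix from the Gaussian normal matrix model, or from the complex Ginibre ensemble. Its eigenvalues have a joint density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_i e^{-N|z_i|^2}$. We are interested in the polynomial
\begin{equation}\label{ZN}
Z_N(a,b)=\mathbb E\Big[\prod_{j=1}^s\det(a_j-M)^{m_j}\prod_{k=1}^r\det(b_k-M^*)^{l_k}\Big],
\qquad (a,b)\in\C^s\times\C^r,
\end{equation}
when $r,s$ are fixed and the integers $n,m_j,l_k$ grow in proportion to $N$.

If $r=s$, $l_j=m_j$ and $b=\bar a$, then \eqref{ZN} is the partition function of a Coulomb gas with point charges, and its leading order is the energy of the droplet. Finer results are known for one charge \cite{BBLM,BSY} and for charges that make disjoint circular holes in the droplet \cite{JM}. For bounded exponents see \cite{BDHK,DS,LY}.

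For other $(a,b)$ the integrand in \eqref{ZN} oscillates and the Coulomb gas argument gives only an upper bound. This is the region where the zeros of $Z_N$ lie. The same difficulty is met inside the droplet for the planar orthogonal polynomials, since these are ratios of averages \eqref{ZN} with one unpaired insertion.

\subsection{Type I determinants}

Berezin, Kuijlaars and Parra \cite{BKP} showed that the planar orthogonal polynomials solve a type I Hermite--Pad\'e problem for exponentials. We work with a general problem of this kind. Fix a complex matrix $V=(v_{jk})$ of size $s\times r$, with rows $v_j$. One looks for a column vector $f=(f_1,\dots,f_r)^T$ such that
\begin{equation}\label{HP}
f_k(z)=P_k(z)e^{Nb_kz},\quad \deg P_k<l_k,\qquad
v_jf(z)=\mathcal O\big((z-a_j)^{m_j}\big)\ \text{ as } z\to a_j ,
\end{equation}
for all $j,k$. If $\sum m_j=\sum l_k$, this is a square linear system. Its determinant is
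\begin{equation}\label{tau}
\tau_N(a,b)=\det\big[A_{(j,p),(k,q)}\big]_{0\le p<m_j,\ 0\le q<l_k},\qquad
A_{(j,p),(k,q)}=\frac{v_{jk}}{p!}\,\frac{d^p}{dz^p}\big(z^qe^{Nb_kz}\big)\Big|_{z=a_j}.
\end{equation}

To obtain \eqref{ZN}, we add a row and a column with index $0$. With $m=\sum_{j\ge1}m_j$ and $l=\sum_{k\ge1}l_k$ we take
\begin{equation}\label{Gindata}
a_0=b_0=0,\qquad m_0=n+l,\qquad l_0=n+m,\qquad
v_{jk}=\begin{cases}1,& j=0\text{ or }k=0,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Then $f_0$ is a polynomial divisible by $\prod_{j\ge1}(z-a_j)^{m_j}$, and $f_0+\dots+f_r$ vanishes to high order at the origin, as in \cite{BKP}.

\begin{lemma}\label{lem:Ztau}
For the data \eqref{Gindata} we have
\begin{equation}\label{Ztau}
Z_N=\pm\prod_{i=n}^{n+l-1}\frac{i!}{N^i}\ \prod_{k=1}^r\prod_{q=0}^{l_k-1}\frac{N^q}{q!}\cdot
\frac{\tau_N}{\prod_{1\le i<j}(a_j-a_i)^{m_im_j}\prod_{1\le i<k}(b_k-b_i)^{l_il_k}} .
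\end{equation}
\end{lemma}

\begin{proof}
By confluence it is enough to take all exponents in \eqref{ZN} equal to one. Let first $m=l$. The $(0,0)$ block of \eqref{tau} is the identity, and its Schur complement has entries $-\sum_{i<n+m}(Na_jb_k)^i/i!$. So \eqref{Ztau} is the formula of Akemann and Vernizzi \cite{AV}.

The other cases follow by comparing leading coefficients. Sending one $a_j$ to infinity deletes its row and the last column of group $0$. Sending one $b_k$ to infinity deletes its column and the last row of group $0$, and produces the factor $N^{n+l-1}/(n+l-1)!$.
\end{proof}

\subsection{The search for an equilibrium problem}

The usual approach to \eqref{HP} is the steepest descent analysis of a Riemann--Hilbert problem, which needs an equilibrium problem as input. For size $2\times2$ this is supplied by the theory of $S$-contours of Stahl and of Gonchar and Rakhmanov \cite{St,GR}, see also \cite{Be,KS}. For larger sizes there is the conjectural picture of Nuttall \cite{Nu}, and there is a theory of critical vector measures in special cases \cite{MS}. In practice the contours and the sheet structure are found separately for each model and each phase.

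Our starting point is the work of Kieburg, Kuijlaars and Lahiry \cite{KKL} on two symmetric insertions, where the size is $3\times3$. They use a vector equilibrium problem for two measures on the real line, with a cutoff for one and an upper constraint for the other. It applies while $n/N$ stays below a value $t^*$. At $t^*$ two branch points meet and leave the real line, although nothing happens to the droplet. The later phases, and the cases of more or non-symmetric insertions, are left open there.

One may ask whether a single variational problem is behind all these cases. We show that this is so for the leading order of the determinant. The unknown is not a vector of measures but a Hermitian matrix function, which records the size of every linear combination of $f_1,\dots,f_r$ at once.

\section{Statement of results}

\subsection{The matrix equilibrium problem}

Let $S$ be a Hermitian $r\times r$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. For a row vector $v\ne0$ put
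\[
S[v]=\lim_{p\to\infty}\frac1p\log\big(v\,e^{pS}v^*\big).
\]
This is the largest eigenvalue on whose eigenspace $v$ does not vanish. We write $e_1,\dots,e_r$ for the coordinate row vectors and $dA$ for Lebesgue measure. Let $D=\{|z|<R\}$, and for $\gamma\in\R^r$ let
\[
\Phi=\diag(\phi_1,\dots,\phi_r),\qquad \phi_k(z)=\Re(b_kz)+\gamma_k .
\]

\begin{definition}\label{def:adm}
A Hermitian matrix function $S$ on $\overline D$ is an \emph{admissible field} for $\Phi$ if
\begin{enumerate}
\item[(A1)] there is $C$ such that $|S(z)[v]-S(z')[v]|\le C|z-z'|$ for all $z,z'$ and all $v\ne0$;
\item[(A2)] $S=\Phi$ near $\partial D$;
\item[(A3)] $S[e_k]\le\phi_k$ on $D$ for every $k$.
\end{enumerate}
Its eigenvalues are Lipschitz functions, and its \emph{energy} is
\begin{equation}\label{energy}
\E(S)=\frac1{4\pi}\int_D\Big(\sum_{i=1}^r|\nabla\lambda_i|^2-\sum_{k=1}^r|b_k|^2\Big)dA .
\end{equation}
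\end{definition}

Condition (A1) forces a spectral projection of $S$ to stay constant as long as the corresponding spectral gap stays open.

\begin{definition}
Let $c_j>0$ and $d_k>0$, and let $R$ be such that the discs $B_j=\{|z-a_j|\le1/R\}$ lie in $D$. We define
\begin{multline}\label{WR}
\W_R(a,b)=\inf_{\gamma,\,S}\Big\{\E(S)+\sum_j c_j\max_{B_j}S[v_j]-\sum_k d_k\gamma_k\Big\}\\
+\frac12\Big(\sum_jc_j^2+\sum_kd_k^2\Big)\log R,
\end{multline}
where $\gamma$ runs over $\R^r$ and $S$ over the admissible fields.
\end{definition}

\subsection{Asymptotics of the determinants}

We call $(j,k)$ an \emph{edge} if $v_{jk}\ne0$, and we assume the following.
\begin{enumerate}
\item[(H)] The edges make the rows and columns of $V$ into a connected bipartite graph, and they carry weights $w_{jk}>0$ with $\sum_kw_{jk}=c_j$ and $\sum_jw_{jk}=d_k$.
\end{enumerate}
This is a strict form of Hall's condition for the expansion of \eqref{tau} to contain a nonzero term. If $V$ has no zero entries, it only says that $\sum c_j=\sum d_k$. Our main result is the following.

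\begin{theorem}\label{thm:main}
Assume {\rm(H)}. Let $N\to\infty$ with integers $m_j,l_k$ such that $m_j/N\to c_j$, $l_k/N\to d_k$ and $\sum m_j=\sum l_k$.
\begin{enumerate}
\item[\rm(a)] The limit $\W=\lim_{R\to\infty}\W_R=\inf_R\W_R$ exists in $[-\infty,\infty)$ at every point of $\C^{s+r}$. It is plurisubharmonic and not identically $-\infty$.
\item[\rm(b)] We have
\[
\frac1{N^2}\log|\tau_N|\to\W\qquad\text{in }L^1_{\rm loc}(\C^{s+r}).
\]
\item[\rm(c)] For every $(a,b)$ we have $\limsup N^{-2}\log|\tau_N(a,b)|\le\W(a,b)$. Moreover there are points $(a^N,b^N)\to(a,b)$ with $N^{-2}\log|\tau_N(a^N,b^N)|\to\W(a,b)$.
\end{enumerate}
\end{theorem}

There is no assumption of reality, symmetry or smallness, and none on the genus or regularity of a spectral curve. Locally uniform convergence is impossible wherever zeros of $\tau_N$ accumulate and $\W$ is finite, which is the reason for the form of (b) and (c).

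\subsection{Free energy and zeros of the partition function}

Put $H(x)=\frac12x^2\log x-\frac34x^2$, $c=\sum_{j\ge1}c_j$, $d=\sum_{k\ge1}d_k$, and
\[
U(a,b)=\sum_{1\le i<j}c_ic_j\log|a_i-a_j|+\sum_{1\le i<k}d_id_k\log|b_i-b_k|+\sum_{k\ge1}H(d_k).
\]

\begin{theorem}\label{thm:gin}
Let $r,s\ge1$, $n/N\to t>0$, $m_j/N\to c_j>0$ and $l_k/N\to d_k>0$. Let $\W$ be defined with fields of size $r+1$ from the data \eqref{Gindata}, with $c_0=t+d$ and $d_0=t+c$.
\begin{enumerate}
\item[\rm(a)] In $L^1_{\rm loc}(\C^{s+r})$ we have
\[
\frac1{N^2}\log|Z_N|\to\mathcal F:=\W-U+H(t+d)-H(t).
\]
\item[\rm(b)] The zero divisors of $Z_N$, divided by $N^2$, converge as currents to $\frac i\pi\partial\bar\partial\mathcal F$.
\item[\rm(c)] If $r=s$, $d_j=c_j$ for all $j$, and the $a_j$ are distinct, then $\mathcal F(a,\bar a)=-I(a)-H(t)$. Here $I(a)$ is the energy of the droplet, that is, the minimum of
\[
\iint\log\frac1{|z-z'|}\,d\mu(z)\,d\mu(z')+\int\Big(|z|^2-2\sum_{j\ge1}c_j\log|z-a_j|\Big)d\mu(z)
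\]
over positive measures $\mu$ of mass $t$.
\end{enumerate}
\end{theorem}

Part (c) holds whatever the topology of the droplet. For the model of \cite{KKL}, one problem for $3\times3$ fields thus gives the free energy in all three phases, and also when the droplet is disconnected.

If $r=s=1$ and $m_1=l_1$, then $Z_N$ is a polynomial in $\xi=a_1b_1$, which is related to Painlev\'e V, see \cite{DS}. Part (b) then says that its zero counting measure, divided by $N^2$, converges vaguely to $\frac1{2\pi}\Delta_\xi\mathcal F(\xi,1)$.

A different choice of $V$ gives the Harish-Chandra--Itzykson--Zuber integral.

\begin{corollary}\label{cor:hciz}
Let $X$ and $Y$ be diagonal $N\times N$ matrices with complex entries $a_1,\dots,a_s$ and $b_1,\dots,b_r$ of multiplicities $m_j$ and $l_k$, where $m_j/N\to c_j>0$ and $l_k/N\to d_k>0$. Let $\W$ be defined with all $v_{jk}=1$. Then
\[
\frac1{N^2}\log\Big|\int_{\mathrm U(N)}e^{N\Tr(XgYg^*)}dg\Big|\to\W-U-\frac34\qquad\text{in }L^1_{\rm loc}(\C^{s+r}).
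\]
\end{corollary}

For real spectra the limit is given by Matytsin's formula, proved by Guionnet and Zeitouni \cite{GZ}. For complex spectra and small coupling see Novak \cite{No}. The corollary gives a variational formula for complex spectra at any coupling, with the multiplicities kept exact.

\begin{remark}
The simplest case shows how the eigenspaces enter. Take one insertion with $a_1=b_1=0$ and $m_1=l_1$, so that $\tau_N=\pm1$. Let $S$ have the eigenvalues $(t+c)\log|z|$ and $c\log|z|$ for $1/R\le|z|\le R$, and let it be constant for $|z|\le1/R$. For $|z|>1$ let $S$ be diagonal. For $|z|<1$ let the eigenspace of the larger eigenvalue be the kernel of $(1,1)$. This field is admissible after an arbitrarily small change near $\partial D$, and it gives the correct value $0$ in \eqref{WR}. Its eigenspaces jump on the unit circle.

In general one may think of the eigenvalues as the real parts of the abelian integrals on the sheets of a spectral curve. The contours of a vector equilibrium problem then become a free boundary. We do not use this interpretation.
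\end{remark}

\subsection{Gram determinants for vector valued functions}

The analytic core of the paper concerns a thickened version of \eqref{HP}. Let $\mathcal H$ be the Hardy space of holomorphic maps $f:D\to\C^r$, where $\|f\|^2$ is the mean of $|e^{-N\Phi}f|^2$ over $\partial D$. Let $B_1,\dots,B_s$ be any closed discs in $D$, let $v_j\neq0$, and let $\eta\in\R^s$. We define
\begin{equation}\label{Top}
T:\mathcal H\to\bigoplus_jL^2(\partial B_j),\qquad Tf=\big(e^{-N\eta_j}v_jf\big)_{j=1}^s,
\end{equation}
with normalized arclength on each circle.

\begin{theorem}\label{thm:gram}
With all data other than $N$ fixed,
\[
\lim_{N\to\infty}\frac1{2N^2}\log\det(1+T^*T)
=\inf\big\{\E(S): S\text{ admissible},\ S[v_j]\le\eta_j\text{ on }B_j\text{ for all }j\big\}.
\]
\end{theorem}

For $r=1$ this is the classical link between widths and condenser capacity \cite{Wi}, and a relative of the theorem of Berman and Boucksom on volumes of balls of holomorphic sections \cite{BB}. For $r\ge2$ the forms $e_k$ and $v_j$ are in general not the coordinates of one basis, and the problem does not split into scalar ones.

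\subsection{About the proofs and the plan of the paper}

An admissible field is a Lipschitz map into the cone over the spherical building of $\mathrm{GL}_r(\C)$. The idea that harmonic maps into buildings govern WKB problems of higher rank is due to Katzarkov, Noll, Pandit and Simpson \cite{KNPS}. We need no existence or regularity theory for such maps.

Section \ref{sec:fields} contains a smoothing lemma and a comparison lemma for fields. The latter uses Donaldson's functional \cite{Do,Si} and an integration by parts of Uhlenbeck and Yau \cite{UY}. Theorem \ref{thm:gram} is proved in Section \ref{sec:gram}. The upper bound follows Quillen's computation of the variation of a determinant \cite{Qu}. For the lower bound we build admissible fields from reproducing kernels.

By the Cauchy--Binet formula, $\det(1+T^*T)$ is a sum of squares of minors, and $\tau_N$ is a multiple of just one of them. Section \ref{sec:minors} provides two tools to isolate it. One is the capacity argument of Gurvits \cite{Gu}. The other is an inequality for Wronskians, which we deduce from a theorem of Karp and Purbhoo \cite{KP}. Section \ref{sec:proofs} completes the proofs.

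Throughout, $C$ denotes constants that do not depend on $N$.

\section{Matrix fields}\label{sec:fields}

\subsection{Elementary properties}

The vectors $v$ with $S[v]\le x$, together with $0$, form the annihilator of the range of the spectral projection $1_{(x,\infty)}(S)$. Therefore
\begin{equation}\label{order}
S[v]\le S'[v]\ \text{ for all }v\quad\Longleftrightarrow\quad e^{pS}\le e^{pS'}\ \text{ for all }p>0 .
\end{equation}
Indeed, the left side says that $1_{(x,\infty)}(S)\le1_{(x,\infty)}(S')$ for all $x$, and the converse follows from the definition of $S[v]$. The left side also gives $e^{-pS}\ge e^{-pS'}$ and $\lambda_i(S)\le\lambda_i(S')$.

So (A1) makes the eigenvalues Lipschitz. It also makes $1_{(x,\infty)}(S(z))$ constant near $z_0$ if $x$ is not an eigenvalue of $S(z_0)$. Condition (A3) gives $S[v]\le\Phi[v]$ for all $v$. Hence, for $f\in\C^r$,
\begin{equation}\label{pointwise}
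|e^{-N\Phi}f|\le|e^{-NS}f|,\qquad |vf|\le|v|\,e^{NS[v]}\,|e^{-NS}f| .
\end{equation}
We always extend admissible fields by $\Phi$ outside $D$.

\subsection{Smoothing}

We call a field \emph{split} if near each point it is diagonal in some constant orthonormal basis, with $C^\infty$ entries. A split field satisfies (A1) and commutes with its derivatives. Also $\sum|\nabla\lambda_i|^2=\|\nabla S\|^2$ almost everywhere, with the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:smooth}
Let $S$ be admissible, let $E\subset D$ be compact and let $\eps>0$. There are $\delta>0$ and a split admissible field $\tilde S$ such that $\E(\tilde S)\le\E(S)+\eps$ and $\tilde S[v]\le S[v]-\delta$ on $E$ for all $v$.
\end{lemma}

\begin{proof}
For small $\delta>0$ put $y_i=\lambda_i+2\delta i$, and let $p(z)$ be the point of the convex cone $\{p_1\ge\dots\ge p_r\}$ nearest to $y(z)$. The projection is $1$-Lipschitz. So $|p-\lambda|\le C\delta$ and $\sum|\nabla p_i|^2\le\sum|\nabla\lambda_i|^2$. If $p_i>p_{i+1}$, then minimality gives $p_i\le y_i$ and $p_{i+1}\ge y_{i+1}$. Hence $p_i=p_{i+1}$ wherever $\lambda_i-\lambda_{i+1}\le2\delta$.

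Mollify $p$ at a scale much smaller than $\delta$. The result $\lambda^\delta$ is smooth, and $\lambda_i^\delta=\lambda^\delta_{i+1}$ wherever $\lambda_i-\lambda_{i+1}<\delta$. As $\delta\to0$ it tends to $\lambda$ uniformly, and by the gradient bound also in $H^1_{\rm loc}$.

Let $S^\delta(z)$ have the eigenvectors of $S(z)$ and the eigenvalues $\lambda_i^\delta(z)$. Near any $z_0$ it acts as a smooth scalar on each eigenspace of $S(z_0)$, so it is split. Also $|S^\delta[v]-S[v]|\le C\delta$.

Take an annulus in $D$, surrounding $E$ and close to $\partial D$, where $S=\Phi$. There $S^\delta$ is diagonal and tends to $\Phi$ uniformly. The Dirichlet integrals converge as well, so the convergence holds in $H^1$. We interpolate between $S^\delta$ and $\Phi$ on this annulus with a fixed cutoff function. Finally we subtract $C'\delta\chi$ times the identity, where $C'$ is large and $0\le\chi\in C_c^\infty(D)$ equals $1$ on and inside the annulus. The resulting field is split and admissible, it satisfies the inequality on $E$, and its energy tends to $\E(S)$ as $\delta\to0$.
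\end{proof}

\subsection{A comparison lemma}

If a function is replaced by its maximum with a subharmonic function that is smaller on the boundary, its Dirichlet integral does not increase. We need a matrix version of this fact. In the statement, $\E(W)$ is defined by \eqref{energy}, although $W$ need not satisfy (A1).

\begin{lemma}\label{lem:compare}
Let $S$ be split and admissible, and let $D'\Subset D$ be a disc. Let $K=\sum_\nu f_\nu f_\nu^*$ be positive definite, where the $f_\nu:D\to\C^r$ are holomorphic and the sum converges locally uniformly. Suppose $K<e^{2NS}$ on $\partial D'$. Then there is a smooth Hermitian $W$, equal to $S$ outside $D'$, such that $\E(W)\le\E(S)$ and
\begin{equation}\label{join}
\frac1{2e}\big(e^{2NS}+K\big)\le e^{2NW}\le e^{2NS}+K\qquad\text{on }D'.
\end{equation}
\end{lemma}

\begin{proof}
For a positive matrix function put $\Theta(K)=\partial(K^{-1}\bar\partial K)$. Our $K$ is $FF^*$, where $F$ has the columns $f_\nu$. Therefore
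\begin{equation}\label{positive}
K\Theta(K)=F'\big(1-F^*(FF^*)^{-1}F\big)F'^*\ge0 .
\end{equation}

Let $K_0$ and $K_1=K_0e^\sigma$ be smooth positive matrix functions, with $\sigma$ self-adjoint for the inner product given by $K_0$. If $\dagger$ is the adjoint for that inner product, then
\[
\Theta(K_1)-\Theta(K_0)=\partial\big(e^{-\sigma}(\partial e^\sigma)^\dagger\big).
\]
At each point take a $K_0$-orthonormal eigenbasis of $\sigma$. Let $\sigma_i$ be the eigenvalues and $X_{ij}$ the entries of $\partial\sigma$ in this basis. For a smooth real function $\psi$ write $x=\sigma_i-\sigma_j$ and $y=\psi(\sigma_i)-\psi(\sigma_j)$. The entries of $\partial\psi(\sigma)$ are $(y/x)X_{ij}$, where quotients at $x=0$ are read as limits. If $\psi(\sigma)$ has compact support, integration by parts gives
\begin{equation}\label{UY}
\int\tr\big[\psi(\sigma)(\Theta(K_1)-\Theta(K_0))\big]dA=-\int\sum_{i,j}\frac{y(e^x-1)}{x^2}|X_{ij}|^2dA .
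\end{equation}

Consider smooth paths $K_u$ that equal the identity outside a fixed compact set. Donaldson's functional
\[
\mathcal M(K_0,K_1)=-\int_0^1\!\!\int\tr\big[K_u^{-1}\dot K_u\,\Theta(K_u)\big]dA\,du
\]
depends only on the endpoints of the path, see \cite{Do} or \cite[\S5]{Si}, applied on a flat torus. It is therefore additive. For the path $K_0e^{u\sigma}$, formula \eqref{UY} gives
\begin{equation}\label{Don}
\mathcal M(K_0,K_0e^\sigma)=-\int\tr[\sigma\Theta(K_0)]\,dA+\int\sum_{i,j}\frac{e^x-x-1}{x^2}|X_{ij}|^2dA .
\end{equation}
Take $K_0=1$ and keep only the terms with $x=0$. By first order perturbation theory these add up to $\frac18\sum|\nabla\sigma_i|^2$ almost everywhere. So
\begin{equation}\label{Doneig}
\mathcal M(1,e^\sigma)\ge\frac18\int\sum_i|\nabla\sigma_i|^2dA,\qquad\text{with equality if $\sigma$ is split.}
\end{equation}

Now multiply $S$ by a cutoff function equal to $1$ near $\overline D$, and put $K_0=e^{2NS}$. Define $\sigma$ on $D'$ by $K=K_0e^\sigma$. Choose $\psi$ with $\psi=0$ on $(-\infty,0]$, $0\le\psi'\le1$ and $\psi(x)\ge x-1$. Then $\psi(\sigma)$ vanishes near $\partial D'$, and we extend it by zero. Define $W$ by $e^{2NW}=K_0e^{\psi(\sigma)}$. Simultaneous diagonalization of $K_0$ and $K$ gives \eqref{join}. From \eqref{Don}, applied to $\psi(\sigma)$, and from \eqref{UY} we get
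\[
\mathcal M(K_0,e^{2NW})=-\int\tr[\psi(\sigma)\Theta(K)]\,dA-\int\sum_{i,j}\frac{y(e^x-1)-(e^y-y-1)}{x^2}|X_{ij}|^2dA .
\]
The first integrand is nonnegative by \eqref{positive}, since $K\psi(\sigma)\ge0$. The numerator in the second is $\int_0^y(e^x-e^u)\,du$, which is nonnegative because $y$ lies between $0$ and $x$. Thus $\mathcal M(1,e^{2NW})\le\mathcal M(1,e^{2NS})$, and \eqref{Doneig} gives $\E(W)\le\E(S)$.
\end{proof}

\section{Proof of Theorem \ref{thm:gram}}\label{sec:gram}

The space $\mathcal H$ has the orthonormal basis
\begin{equation}\label{basis}
e^{N(b_kz+\gamma_k)}(z/R)^q\,e_k^T,\qquad 1\le k\le r,\quad q\ge0 .
\end{equation}
For positive trace class operators we have $\log\det(1+P+Q)\le\log\det(1+P)+\Tr Q$. So deleting a set of rows, or a set of columns, of total Hilbert--Schmidt norm at most $1$ changes $\log\det(1+T^*T)$ by at most $1$.

\subsection{Upper bound}

By Lemma \ref{lem:smooth} it suffices to bound the upper limit by $\E(S)$ when $S$ is split and admissible, with $S[v_j]<\eta_j$ and $S[e_k]<\phi_k$ on $B_j$ for all $j,k$.

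\medskip\noindent\emph{Step 1: passage to the plane.}
The images of \eqref{basis} under $T$ have norms at most $e^{CN-q/C}$. So we may delete the columns with $q\ge LN$, for a suitable constant $L$.

For small $\eps>0$ choose a smooth radial function $\vartheta$ on $\C$ with $\Delta\vartheta\ge4\eps$ and $\vartheta\ge(L+1)\log^+(|z|/R)$. We also require $\vartheta=\eps|z|^2$ on a disc that contains all $B_j$ and $\supp(S-\Phi)$. Let $\mathcal A$ be the space of entire maps $f:\C\to\C^r$ with squared norm $\int|e^{-N(\Phi+\vartheta)}f|^2dA$. The functions \eqref{basis} with $q<LN$ are orthogonal in $\mathcal A$ and have bounded norms. If $T_{\mathcal A}$ is the map \eqref{Top} on $\mathcal A$, it follows that
\[
\log\det(1+T^*T)\le\log\det(1+T_{\mathcal A}^*T_{\mathcal A})+\mathcal O(N).
\]

The mean of $|v_jf|^2$ over $\partial B_j$ is at most a constant times its area integral over a slightly larger disc. We use \eqref{pointwise}, and the strict inequalities near the discs $B_j$. For small $\eps$ and large $N$ this gives
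\begin{equation}\label{formbound}
\|f\|_{\mathcal A}^2+\|T_{\mathcal A}f\|^2\le\int|e^{-N(S+\vartheta)}f|^2dA .
\end{equation}

\medskip\noindent\emph{Step 2: a path of split fields.}
Let $\chi\in C_c^\infty(\C)$ equal $1$ near $\supp(S-\Phi)$. We join $S_0=\Phi+\vartheta$ linearly to $S_1=(1-\chi)\Phi+\vartheta=(1-\chi)S+\vartheta$, and then $S_1$ linearly to $S_2=S+\vartheta$. This gives split fields $S_y$ for $0\le y\le2$. The derivative $\dot S_y$ has compact support and is locally diagonal in the same basis as $S_y$.

Let $G_y$ be the operator on $\mathcal A$ with quadratic form $\int|e^{-NS_y}f|^2dA$. It is invertible and $G_y-1$ is of trace class. We have $G_0=1$, and $1+T_{\mathcal A}^*T_{\mathcal A}\le G_2$ by \eqref{formbound}. On $L^2(\C;\C^r)$ consider
\[
\D_y=e^{-NS_y}\,\bar\partial\, e^{NS_y}=\bar\partial+N\bar\partial S_y .
\]
Its kernel is $e^{-NS_y}\mathcal A$. If $\Pi_y$ is the orthogonal projection onto the kernel, then
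\begin{equation}\label{dlogdet}
\frac d{dy}\log\det G_y=-2N\Tr(\dot S_y\Pi_y).
\end{equation}

Since $[\D_y,\D_y^*]=\frac N2\Delta S_y$, we have $\D_0\D_0^*\ge2\eps N$. The operator $\D_y$ is similar to $\D_0$, so it is onto. It also differs from $\D_0$ by a bounded multiplication operator with compact support. By Weyl's theorem, the spectrum of $\D_y\D_y^*$ in $[0,\eps N]$ therefore consists of finitely many positive eigenvalues $\mu_i$. They can be labelled so as to be piecewise analytic in $y$.

Let $\psi_i$ be corresponding orthonormal eigenfunctions. Then $\varphi_i=\mu_i^{-1/2}\D_y^*\psi_i$ are orthonormal eigenfunctions of $\D_y^*\D_y$. From $\dot\D_y=N[\D_y,\dot S_y]$ we obtain
\[
\dot\mu_i=2N\mu_i\big(\langle\dot S_y\varphi_i,\varphi_i\rangle-\langle\dot S_y\psi_i,\psi_i\rangle\big).
\]
Fix $0\le g\in C_c^\infty((-\eps,\eps))$ with $g(0)=1$, and put $\Lambda(y)=\sum_i\int_{\mu_i}^\infty g(x/N)\,dx/x$. Then $\Lambda\ge0$ and $\Lambda(0)=0$. Together with \eqref{dlogdet} we find
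\begin{equation}\label{anomaly}
\frac d{dy}\big(\log\det G_y+\Lambda(y)\big)=-2N\Tr\Big[\dot S_y\big(g(\D_y^*\D_y/N)-g(\D_y\D_y^*/N)\big)\Big].
\end{equation}

\medskip\noindent\emph{Step 3: the local density.}
We claim that the integral kernels satisfy
\begin{equation}\label{index}
\frac1N\big(g(\D_y^*\D_y/N)-g(\D_y\D_y^*/N)\big)(z_0,z_0)\to\frac1{2\pi}\Delta S_y(z_0),
\end{equation}
with a bound that is uniform in $y$ and in $z_0$ from a compact set. This follows from the rescaling argument that is familiar from the holomorphic Morse inequalities, see \cite[\S1.6]{MM}.

Near $z_0$ the field is diagonal in a constant basis. Its entries are
\[
\Re h_k(z)+\tfrac14\omega_k|z-z_0|^2+\mathcal O(|z-z_0|^3),
\]
where the $h_k$ are holomorphic polynomials and the $\omega_k$ are the eigenvalues of $\Delta S_y(z_0)$. Conjugate by the unitary multiplier $\diag(e^{iN\Im h_k})$ and put $z=z_0+\zeta/\sqrt N$. The coefficients of $N^{-1/2}\D_y$ then converge, locally with all derivatives, to those of $\bigoplus_k(\bar\partial_\zeta+\omega_k\zeta/4)$.

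The Dirac operators $\left(\begin{smallmatrix}0&\D^*\\ \D&0\end{smallmatrix}\right)$ built from these operators have $C_c^\infty$ as a core, so they converge in the strong resolvent sense. Hence $g$ of their squares converges strongly. These operators stay bounded when multiplied on both sides by powers of the Dirac operator. Interior elliptic estimates therefore bound their kernels locally in every $C^k$ norm. This gives the uniform bound, and the kernels converge pointwise.

For $\D=\bar\partial+\omega\zeta/4$, the operators $\D^*\D$ and $\D\D^*$ are Landau Hamiltonians. If $\omega\ne0$ they have the same positive levels, each of density $|\omega|/2\pi$. The level $0$ has the same density, and it belongs to $\D^*\D$ if $\omega>0$ and to $\D\D^*$ if $\omega<0$. If $\omega=0$ the two operators are equal. This proves \eqref{index}.

\medskip
We insert \eqref{index} into \eqref{anomaly} and integrate over $y$. Since $\Lambda(2)\ge0$,
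\[
\limsup_{N\to\infty}\frac{\log\det G_2}{2N^2}\le\frac1{4\pi}\int\big(\|\nabla S_2\|^2-\|\nabla S_0\|^2\big)dA
=\E(S)+\frac{2\eps}\pi\int\tr(\Phi-S)\,dA .
\]
Letting $\eps\to0$ gives the upper bound.

\subsection{Lower bound}

We remove the obstacle gradually, by forcing $f$ to vanish to increasing order at an auxiliary point.

\medskip\noindent\emph{Step 1: a telescoping sum.}
Fix $z_0\in D\setminus\bigcup B_j$, and let $\beta$ be a M\"obius map of $D$ onto the unit disc with $\beta(z_0)=0$. Let $G=\min(-\log|\beta|,C_0)$, with $C_0$ so large that $G=-\log|\beta|$ on every $B_j$. The measure $\omega=-\Delta G/2\pi$ on $D$ is harmonic measure at $z_0$ for a small disc.

For $\sigma\in\R$ let $\mathfrak m(\sigma)$ be the infimum of $\E$ over the admissible fields with
\begin{equation}\label{obst}
S[v_j]\le\eta_j+\sigma G\quad\text{on }B_j,\qquad j=1,\dots,s.
\end{equation}
This function is finite and nonincreasing. For large $\sigma$ we have $\mathfrak m(\sigma)\le\E(\Phi)=0$. We have to bound the lower limit in the theorem from below by $\mathfrak m(0)$.

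For $i\ge0$ put $T_if=T(\beta^if)$, $L_i=\log\det(1+T_i^*T_i)$ and $\|f\|_i^2=\|f\|^2+\|T_if\|^2$. Let $K_i=\sum f_\nu f_\nu^*$, with the sum over an orthonormal basis for $\|\cdot\|_i$. Thus $vK_i(z)v^*$ is the supremum of $|vf(z)|^2$ over $\|f\|_i\le1$. The same kernel for $\|\cdot\|$ is
\[
K_\infty(z)=\frac{e^{2N\Phi(z)}}{1-|z|^2/R^2},\qquad\text{and }K_i\le K_\infty .
\]
Multiplication by $\beta$ maps $\mathcal H$ isometrically onto $\{f:f(z_0)=0\}$. Jacobi's identity for complementary minors therefore gives
\begin{equation}\label{Jacobi}
L_i-L_{i+1}=\log\det K_\infty(z_0)-\log\det K_i(z_0)\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: a Harnack inequality.}
Fix $\sigma>0$, let $i=\lfloor\sigma N\rfloor$, and let $D'\Subset D$ be a disc. We claim that
\begin{equation}\label{Harnack}
K_i(z')\le Ce^{CN|z-z'|}K_i(z),\qquad z,z'\in\overline{D'} .
\end{equation}
It is enough to prove this when $h=|z-z'|$ is below a small constant. Take an automorphism $\varphi$ of $D$ with $\varphi(z)=z'$, such that $|\varphi-\mathrm{id}|\le Ch$ and $C^{-1}\le|\varphi'|\le C$ on $\overline D$. Let $\|f\|_i\le1$. Since $\Phi$ is diagonal and Lipschitz, $\|f\circ\varphi\|\le Ce^{CNh}$.

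The function $\beta^iv_jf$ has $L^2$ norm at most $e^{N\eta_j}$ on $\partial B_j$, and at most $e^{CN}$ on a fixed larger concentric circle. By the three circles theorem its norm is at most $e^{N\eta_j+CNh}$ on a concentric circle that encloses $\varphi(B_j)$. Its composition with $\varphi$ then obeys the same bound on $\partial B_j$, up to a constant. Also $|\beta|^i\le e^{CNh}|\beta\circ\varphi|^i$ on $B_j$. Hence $\|f\circ\varphi\|_i\le Ce^{CNh}$, and \eqref{Harnack} follows from the extremal property of $K_i$.

\medskip\noindent\emph{Step 3: an admissible field above the kernel.}
Let $\eps>0$. By Lemma \ref{lem:smooth} there is a split admissible $S$ with \eqref{obst} and $\E(S)\le\mathfrak m(\sigma)+\eps$. Choose $D'$ so that it contains all $B_j$, $\supp\omega$ and $\supp(S-\Phi)$. For large $N$ we have $K_i/N<e^{2NS}$ on $\partial D'$. Lemma \ref{lem:compare} with $K=K_i/N$ gives matrix functions $W_N$ with $\E(W_N)\le\E(S)$. They are uniformly bounded by \eqref{join}.

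By \eqref{order}, \eqref{join} and \eqref{Harnack}, the matrices $e^{2NW_N}$ also satisfy \eqref{Harnack}. The logarithm is operator monotone, so
\[
\|W_N(z)-W_N(z')\|\le C|z-z'|+C/N .
\]
Thus every subsequence has a further subsequence along which $W_N$ converges uniformly, say to $W$.

Fix $p>0$. The power $x^{p/2N}$ is operator monotone for $2N\ge p$. In the limit we get $e^{pW(z')}\le e^{pC|z-z'|}e^{pW(z)}$, with $C$ independent of $p$. So $W$ satisfies (A1), and it clearly satisfies (A2). By Jensen's inequality $ve^{pW_N}v^*\le(ve^{2NW_N}v^*)^{p/2N}$ for unit vectors $v$. Hence
\[
W[v]\le\max\Big(S[v],\ \limsup\frac1{2N}\log vK_iv^*\Big)\qquad\text{on }D'.
\]
For $v=e_k$ this gives (A3). At interior points of $B_j$ we have $v_jK_iv_j^*\le Ce^{2N\eta_j}|\beta|^{-2i}$, with $C$ depending on the point, so $W$ satisfies \eqref{obst}. By lower semicontinuity of the Dirichlet integral, $\E(W)\le\mathfrak m(\sigma)+\eps$.

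By \eqref{positive} the function $\log\det K_i$ is subharmonic. By \eqref{join} it is at most $2N\tr W_N+\mathcal O(\log N)$ on $D'$. Since $\tr\Phi$ is harmonic, \eqref{Jacobi} gives along the subsequence
\begin{equation}\label{increment}
\liminf\frac{L_i-L_{i+1}}{2N}\ge\int\tr(\Phi-W)\,d\omega .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $\delta>0$, and let $0\le\chi\in C_c^\infty(D)$ equal $1$ on all $B_j$. The field $W-\delta\chi G$ is admissible and satisfies \eqref{obst} with $\sigma-\delta$ in place of $\sigma$. We let $\chi G\to G$ in $H_0^1(D)$ and integrate by parts. This gives
\[
\mathfrak m(\sigma-\delta)\le\E(W)+\delta\int\tr(\Phi-W)\,d\omega+C_1\delta^2,\qquad C_1=\frac r{4\pi}\int_D|\nabla G|^2dA .
\]
We combine this with \eqref{increment}. The subsequence and $\eps$ were arbitrary, so for every $\sigma>0$
\[
\liminf_{N\to\infty}\frac{L_{\lfloor\sigma N\rfloor}-L_{\lfloor\sigma N\rfloor+1}}{2N}\ge\frac{\mathfrak m(\sigma-\delta)-\mathfrak m(\sigma)}\delta-C_1\delta .
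\]
Take an integer $\sigma_0\ge1$ with $\mathfrak m(\sigma_0-1)\le0$, and let $\delta<1$. Since $L_{\sigma_0N}\ge0$, Fatou's lemma gives
\[
\liminf_{N\to\infty}\frac{L_0}{2N^2}\ge\frac1\delta\int_{-\delta}^0\mathfrak m\,d\sigma-\frac1\delta\int_{\sigma_0-\delta}^{\sigma_0}\mathfrak m\,d\sigma-C_1\sigma_0\delta\ge\mathfrak m(0)-C_1\sigma_0\delta .
\]
Letting $\delta\to0$ completes the proof of Theorem \ref{thm:gram}. \qed

\section{Estimates for minors}\label{sec:minors}

\subsection{Minors of a given type}

Suppose that the rows of a finite matrix $T$ are divided into $s$ groups and its columns into $r$ groups. A minor has \emph{type} $(m_j;l_k)$ if it uses $m_j$ rows of group $j$ and $l_k$ columns of group $k$. Let $X$ and $Y$ be the diagonal matrices with entry $x_j$ on row group $j$ and entry $y_k$ on column group $k$. The next lemma is a form of the argument of Gurvits \cite{Gu}.

\begin{lemma}\label{lem:gurvits}
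If each group has at most $\nu$ elements, then the sum of the squared moduli of the minors of type $(m_j;l_k)$ is at least
\[
(\nu+1)^{-r-s}\inf_{x_j,y_k>0}\frac{\det(1+XTYT^*)}{\prod x_j^{m_j}\prod y_k^{l_k}} .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula the sum is the coefficient of $\prod x_j^{m_j}\prod y_k^{l_k}$ in $P=\det(1+XTYT^*)$, and all coefficients of $P$ are nonnegative. If all $\Im x_j>0$ and all $\Im y_k<0$, then $X^{-1}+TYT^*$ has negative definite imaginary part, so $P\ne0$. By the theorems of Gauss--Lucas and Hurwitz, the coefficient of a power of one variable has the same property in the other variables, or vanishes identically.

Fix all variables but one at positive values. We get a polynomial $\sum p_ix^i$ of degree at most $\nu$ that has only real zeros or is identically zero. Its coefficients are log-concave, with no internal zeros. If $p_i>0$, then $p_ix^i$ is the largest term for some $x>0$. Hence $\inf_{x>0}x^{-i}\sum_h p_hx^h\le(\nu+1)p_i$. This also holds if $p_i=0$, since the infimum is then zero. Now extract the variables one at a time.
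\end{proof}

\subsection{An inequality for Wronskians}

For entire functions $f_1,\dots,f_m$ put
\[
\Psi(x_1,\dots,x_m)=\frac{\det[f_i(x_j)]}{\prod_{i<j}(x_j-x_i)}=\sum_\alpha\Psi_\alpha(a)\,s_\alpha(x_1-a,\dots,x_m-a).
\]
Here $\alpha$ runs over the partitions with at most $m$ parts and $s_\alpha$ is the Schur polynomial. The number $\Psi_\alpha(a)$ is the minor formed from the Taylor coefficients at $a$ of orders $\alpha_i+m-i$. In particular $\Psi_\emptyset(a)=\Psi(a,\dots,a)$ is a constant multiple of the Wronskian. We define
\begin{equation}\label{Sigma}
\Sigma(a,\eps)=\sum_\alpha|\Psi_\alpha(a)|^2\eps^{2|\alpha|}.
\end{equation}
This is $\eps^{-m(m-1)}$ times the Gram determinant of the $f_i$ on the circle $|z-a|=\eps$. By orthonormality of the Schur polynomials, it is also the mean of $|\Psi|^2$ for a probability measure on the torus $|x_j-a|=\eps$.

\begin{proposition}\label{prop:wr}
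Let $f_1,\dots,f_m$ be linearly independent polynomials, and write $\Psi_\emptyset(x)=\kappa\prod_{i=1}^\nu(x-\zeta_i)$. If $|x_j-a|\le\eps$ for all $j$, then
\[
|\Psi(x_1,\dots,x_m)|\le|\kappa|\prod_{i=1}^\nu\big(|a-\zeta_i|+\eps\big).
\]
\end{proposition}

\begin{proof}
We may take $a=0$ and $\kappa=1$. The numbers $\Delta^\alpha=\Psi_\alpha(0)\prod_i(\alpha_i+m-i)!/(m-i)!$ are the normalized Pl\"ucker coordinates of the span of the $f_i$ in the basis $z^p/p!$.

We use the following theorem of Karp and Purbhoo \cite[Theorem 1.3]{KP}. There is a nonzero vector $\xi$ in an irreducible complex representation of the symmetric group $\mathfrak S_\nu$ such that, for all $\alpha$,
\[
\Delta^\alpha\xi=\sum_{\substack{J\subset\{1,\dots,\nu\}\\|J|=|\alpha|}}\ \prod_{i\notin J}(-\zeta_i)\sum_{\pi\in\mathfrak S_J}\chi^\alpha(\pi)\,\pi\xi .
\]
Here $\chi^\alpha$ is the irreducible character indexed by $\alpha$.

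Make the representation unitary. For fixed $J$, the operators
\[
P_J^\alpha=\frac{\chi^\alpha(1)}{|\alpha|!}\sum_{\pi\in\mathfrak S_J}\chi^\alpha(\pi)\pi,\qquad|\alpha|=|J|,
\]
are mutually orthogonal projections. The hook content formula gives $\Psi_\alpha(0)s_\alpha(1,\dots,1)=\chi^\alpha(1)\Delta^\alpha/|\alpha|!$. So $\Psi(x_1,\dots,x_m)$ is an eigenvalue of
\[
\sum_J\prod_{i\notin J}(-\zeta_i)\sum_{|\alpha|=|J|}\frac{s_\alpha(x_1,\dots,x_m)}{s_\alpha(1,\dots,1)}P_J^\alpha .
\]
Schur polynomials have nonnegative coefficients, so the inner sum has norm at most $\eps^{|J|}$. Summing over $J$ gives the result.
\end{proof}

\subsection{Exponential polynomials}

\begin{lemma}\label{lem:collapse}
For every $\Gamma\ge1$ there is $C$ with the following property. Let $f_1,\dots,f_m$ be annihilated by $\prod_{h=1}^\nu(\frac d{dz}-\omega_h)$, where $\nu\le\Gamma N$ and $|\omega_h|\le\Gamma N$. Then for $|a|\le\Gamma$, $0<\eps\le\frac12$ and $0<\rho\le1$,
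\[
\Sigma(a,\eps)\le\exp\Big(CN^2\,\frac{\eps\log(1/\eps)}\rho\Big)\,\frac1{\pi\rho^2}\int_{|x-a|<\rho}|\Psi_\emptyset(x)|^2dA(x).
\]
\end{lemma}

\begin{proof}
We may assume that the $f_i$ are independent, so that $m\le\Gamma N$. Let $f$ be in their span, and let $|x-a|<\rho$ and $0<\delta\le\frac12$. Write $\|f\|_{x,\delta}$ for the normalized $L^2$ norm on $|z-x|=\delta$.

We first recall a growth estimate of the kind proved by Tijdeman \cite{Ti}. Newton's interpolation formula gives
\[
f(x+z)=\sum_{i<\nu}E_i(z)\Big(\prod_{h\le i}\big(\tfrac d{dz}-\omega_h\big)f\Big)(x),
\]
where $E_i(z)$ is the divided difference of $\omega\mapsto e^{\omega z}$ at $\omega_1,\dots,\omega_{i+1}$. We have $|E_i(z)|\le|z|^ie^{\Gamma N|z|}/i!$. By Cauchy's inequalities the second factor is at most $i!\,\delta^{-i}e^{\Gamma N}\|f\|_{x,\delta}$. Hence
\[
\max_{|z|\le2\Gamma+4}|f(z)|\le\delta^{-CN}\|f\|_{x,\delta}.
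\]

Let $\tilde f$ be the Taylor polynomial of $f$ at $0$ of degree $\lceil C'N\log(1/\delta)\rceil$. If $C'$ is large, the last estimate gives $\|f-\tilde f\|_{x,\delta'}\le\delta\|f\|_{x,\delta'}$ for $\delta'=\delta$ and $\delta'=\delta/2$. So on these two circles the Gram determinants of the $f_i$ and of the $\tilde f_i$ agree up to a factor $e^{Cm\delta}$.

Let $\tilde\Sigma$ be \eqref{Sigma} for the $\tilde f_i$, and let $\zeta_i$ be the zeros of their Wronskian. There are at most $CN^2\log(1/\delta)$ of these, and they do not depend on $x$. By monotonicity of $\tilde\Sigma$ and Proposition \ref{prop:wr},
\[
\log\frac{\Sigma(x,\delta)}{\Sigma(x,\delta/2)}\le Cm\delta+\log\frac{\tilde\Sigma(x,\delta)}{\tilde\Sigma(x,0)}\le Cm\delta+2\sum_i\frac\delta{|x-\zeta_i|}.
\]
The mean of the right side over $|x-a|<\rho$ is at most $CN^2\rho^{-1}\delta\log(1/\delta)$. We sum over $\delta=\eps,\eps/2,\eps/4,\dots$ and find that the mean of $\log\Sigma(x,\eps)$ exceeds that of $\log|\Psi_\emptyset(x)|^2$ by at most $CN^2\rho^{-1}\eps\log(1/\eps)$.

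By \eqref{Sigma} the function $\log\Sigma(\cdot,\eps)$ is subharmonic. The sub-mean inequality and Jensen's inequality finish the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:gin} and Corollary \ref{cor:hciz}}\label{sec:proofs}

\subsection{Setup and upper bound}

Put $u_N=N^{-2}\log|\tau_N|$. Take $B_j=\{|z-a_j|\le1/R\}$ in \eqref{Top}. In the basis \eqref{basis} and the orthonormal systems $(R(z-a_j))^p$, $p\ge0$, the operator $T$ has the matrix
\begin{equation}\label{Tmatrix}
T_{(j,p),(k,q)}=e^{N(\gamma_k-\eta_j)}R^{-p-q}A_{(j,p),(k,q)},\qquad p,q\ge0 .
\end{equation}
We write
\begin{gather*}
F_N(\eta,\gamma)=\frac{\log\det(1+T^*T)}{2N^2},\qquad
\ell_N(\eta,\gamma)=\frac1N\Big(\sum m_j\eta_j-\sum l_k\gamma_k\Big),\\
\kappa_N=\frac1{2N^2}\Big(\sum m_j(m_j-1)+\sum l_k(l_k-1)\Big),
\end{gather*}
and $F,\ell,\kappa$ for their limits. The first limit exists by Theorem \ref{thm:gram}. It is locally uniform, since each $F_N$ is convex by the Cauchy--Binet formula. Comparing with \eqref{WR}, we have
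\begin{equation}\label{WRF}
\W_R=\inf_{\eta,\gamma}(F+\ell)+\kappa\log R .
\end{equation}

One of the minors of $T$ is $e^{-N^2\ell_N}R^{-N^2\kappa_N}\tau_N$. Therefore $u_N\le F_N+\ell_N+\kappa_N\log R$, and
\begin{equation}\label{upper}
\limsup_{N\to\infty}u_N(a,b)\le\W_R(a,b).
\end{equation}

We also note that $\W_R$ is upper semicontinuous. Indeed, let $S$ be admissible for $(b,\gamma)$. For $b'$ near $b$ put $\gamma_k'=\gamma_k+R|b_k'-b_k|$, so that $\phi_k'\ge\phi_k$ on $D$. Then $S+\chi(\Phi'-\Phi)$ is admissible for $\Phi'$, where the cutoff $\chi$ is $1$ near $\partial D$ and is supported where $S=\Phi$. Its value in \eqref{WR} depends continuously on $(a',b')$.

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Fix $(a,b)$, and let $P_\rho$ be the closed polydisc of radius $\rho\le1$ around it. There is $C$, independent of $R$ and $\rho$, such that for all large $R$
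\[
\W_R(a,b)\le\liminf_{N\to\infty}\,\max_{P_\rho}u_N+C\,\frac{\log R}{\rho R}.
\]
\end{proposition}

\begin{proof}
In this proof the constants do not depend on $R$.

\medskip\noindent\emph{Step 1: reduction to a finite matrix.}
Cauchy's inequality gives $|A_{(j,p),(k,q)}|\le C^{N+q}$. So for large $R$
\begin{equation}\label{entry}
|T_{(j,p),(k,q)}|\le e^{N(\gamma_k-\eta_j)}C^NR^{-(p+q)/2},
\end{equation}
and Hadamard's inequality gives $F_N(0,0)\le C$. For an integer $L>2\sum c_j$, let $T^L$ be the submatrix with $p,q<LN$, and define $F_N^L\le F_N$ accordingly.

Let $(j,k)$ be an edge and put $\nu=2\sum_im_i$. The block $[A_{(j,p),(k,q)}]_{p,q<\nu}$ is $v_{jk}e^{Na_jb_k}$ times a product of two unitriangular matrices. They represent the Taylor shift to $a_j$ and multiplication by $e^{Nb_k(z-a_j)}$. The corresponding minor of $T^L$, together with $F_N^L\ge0$, shows that
\[
F_N^L\ge\frac\nu N\max_{\rm edges}(\gamma_k-\eta_j)^+-C\log R .
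\]
By (H) there are edge weights $w_{jk}^N\to w_{jk}$ with row sums $m_j/N$ and column sums $l_k/N$. Their total is $\nu/2N$, and $\ell_N=-\sum w^N_{jk}(\gamma_k-\eta_j)$. Hence for large $N$
\begin{equation}\label{coercive}
F_N^L+\ell_N\ge\sum_{\rm edges}w_{jk}^N|\gamma_k-\eta_j|-C\log R .
\end{equation}
In particular $\W_R$ is finite.

The left side of \eqref{coercive} is unchanged if one constant is added to all $\eta_j$ and $\gamma_k$. Since the graph is connected, its infimum is attained in a box $|\eta_j|,|\gamma_k|\le C_1\log R$, where $C_1$ does not depend on $L$. By \eqref{entry} we can now fix $L$, independent of $R$, so that $T-T^L$ has Hilbert--Schmidt norm at most $1$ throughout this box. There $F_N-F_N^L\le N^{-2}$, and so
\begin{equation}\label{inflimit}
\liminf_{N\to\infty}\ \inf_{\eta,\gamma}(F_N^L+\ell_N)\ge\inf_{\eta,\gamma}(F+\ell).
\end{equation}

\medskip\noindent\emph{Step 2: fixing the type.}
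The minors of $A$ of type $(m_j;l_k)$ are indexed by one partition for each row group and one for each column group. We write them as $A_{\boldsymbol\alpha}$, and $|\boldsymbol\alpha|$ for the total size of the partitions. If all partitions are empty we get $\tau_N$. Let
\[
\Sigma_N=\sum_{\boldsymbol\alpha}|A_{\boldsymbol\alpha}|^2R^{-2|\boldsymbol\alpha|},
\]
with the sum over the minors that use only indices $p,q<LN$. For $\eta=\gamma=0$, the squared minors of $T^L$ of this type add up to $R^{-2N^2\kappa_N}\Sigma_N$. Apply Lemma \ref{lem:gurvits} with $x_j=e^{-2N\eta_j}$ and $y_k=e^{2N\gamma_k}$. With \eqref{WRF} and \eqref{inflimit} it gives
\begin{equation}\label{SigmaN}
\liminf_{N\to\infty}\frac1{2N^2}\log\Sigma_N\ge\W_R(a,b).
\end{equation}

\medskip\noindent\emph{Step 3: removing the partitions.}
Fix all partitions except the one, $\alpha$, of row group $j$. By a unimodular column operation we make the rows outside group $j$ vanish on the first $m_j$ columns. This shows that $A_{\boldsymbol\alpha}=\Psi_\alpha(a_j)$ for certain linear combinations $f_1,\dots,f_{m_j}$ of the functions $z^qe^{Nb_kz}$, $q<LN$. These combinations depend neither on $\alpha$ nor on $a_j$.

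Lemma \ref{lem:collapse} with $\eps=1/R$ bounds the sum over $\alpha$ by the term with $\alpha=\emptyset$, averaged over a disc of radius $\rho$ in the variable $a_j$. The price is a factor $\exp(CN^2\log R/(\rho R))$. We sum this inequality over the other partitions and repeat it for each row group.

The column groups are treated in the same way, since
\[
A_{(j,p),(k,q)}=v_{jk}\,\frac{q!}{N^q}\cdot\frac1{q!}\frac{d^q}{dz^q}\Big(\frac{(Nz)^p}{p!}e^{Na_jz}\Big)\Big|_{z=b_k}.
\]
As $q<LN$, replacing the empty partition by $\alpha$ multiplies the product of the factors $q!/N^q$ by at most $L^{|\alpha|}$. So here we use Lemma \ref{lem:collapse} with $\eps=L/R$. After $s+r$ steps we arrive at
\[
\Sigma_N\le\exp\Big(CN^2\frac{\log R}{\rho R}\Big)\max_{P_\rho}|\tau_N|^2 .
\]
Together with \eqref{SigmaN} this proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
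The functions $u_N$ are plurisubharmonic. They are locally uniformly bounded above, since the entries in \eqref{tau} are at most $e^{CN}$. By Proposition \ref{prop:lower} and the finiteness of $\W_R$, no subsequence tends locally uniformly to $-\infty$.

By the compactness theorem and Hartogs' lemma \cite[\S3.2]{Ho}, every subsequence therefore has a further subsequence that converges in $L^1_{\rm loc}$ and almost everywhere to a plurisubharmonic function $u\not\equiv-\infty$. Along it, $\limsup\max_Eu_N\le\max_Eu$ for every compact set $E$.

Proposition \ref{prop:lower} gives $\limsup_{R\to\infty}\W_R(a,b)\le\max_{P_\rho}u$. Letting $\rho\to0$, we get $\limsup_R\W_R\le u$ at every point. On the other hand, \eqref{upper} gives $u\le\W_R$ almost everywhere on the domain of $\W_R$. Since $u$ satisfies the sub-mean inequality and $\W_R$ is upper semicontinuous, this holds everywhere on that domain. Thus $u=\lim_R\W_R=\inf_R\W_R$. The limit does not depend on the subsequence, which proves (a) and (b).

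The first statement of (c) is \eqref{upper}. For each $\rho$ we have shown that
\[
\W(a,b)\le\liminf\max_{P_\rho}u_N\le\limsup\max_{P_\rho}u_N\le\max_{P_\rho}\W .
\]
The second statement follows by taking maximum points in $P_\rho$, with $\rho\to0$ slowly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gin}}

\begin{proof}
(a) Condition (H) holds for \eqref{Gindata} with $w_{00}=t$, $w_{j0}=c_j$ and $w_{0k}=d_k$. Theorem \ref{thm:main} gives convergence when $a_0$ and $b_0$ are treated as variables too.

Translating all $a_j$ by $h$ multiplies $\tau_N$ by $\exp(Nh\sum l_kb_k)$. Translating all $b_k$ by $h$ multiplies it by $\exp(Nh\sum m_ja_j)$. So $u_N$ is a convergent sequence of pluriharmonic functions plus a function of the differences $a_j-a_0$ and $b_k-b_0$. Hence the convergence in $L^1_{\rm loc}$ also holds on the slice $a_0=b_0=0$. The limit is the restriction of $\W$, because plurisubharmonic functions that agree almost everywhere are equal.

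By Stirling's formula $N^{-2}\log\prod_{q<xN}(q!/N^q)\to H(x)$. Now Lemma \ref{lem:Ztau} gives (a).

(b) This follows from (a) and the Poincar\'e--Lelong formula.

(c) Since $\mathcal F$ depends only on the limiting data, we may take $l_j=m_j$. The large deviation principle for the Coulomb gas gives $N^{-2}\log Z_N(a,\bar a)\to-I(a)-H(t)$ for every $a$, see \cite{HM,ST}. Near $(a,\bar a)$ the function $U$ is pluriharmonic, so $\mathcal F$ is plurisubharmonic there. Hartogs' lemma then gives $\mathcal F(a,\bar a)\ge-I(a)-H(t)$.

By the Cauchy--Schwarz inequality, $|Z_N(a',\overline{a''})|^2\le Z_N(a',\overline{a'})\,Z_N(a'',\overline{a''})$. Therefore
\[
\mathcal F(a',\overline{a''})\le-\tfrac12I(a')-\tfrac12I(a'')-H(t)\qquad\text{almost everywhere.}
\]
The function $I$ is lower semicontinuous, since the energy is jointly lower semicontinuous in $(a,\mu)$ and its sublevel sets are tight, locally uniformly in $a$. The sub-mean inequality now gives $\mathcal F(a,\bar a)\le-I(a)-H(t)$.
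\end{proof}

\subsection{Proof of Corollary \ref{cor:hciz}}

\begin{proof}
By the confluent form of the Harish-Chandra--Itzykson--Zuber formula \cite{IZ}, the integral equals
\[
\prod_{i=0}^{N-1}\frac{i!}{N^i}\ \prod_k\prod_{q=0}^{l_k-1}\frac{N^q}{q!}\cdot
\frac{\tau_N(a,b)}{\prod_{i<j}(a_j-a_i)^{m_im_j}\prod_{i<k}(b_k-b_i)^{l_il_k}},
\]
with all $v_{jk}=1$. Condition (H) holds with $w_{jk}=c_jd_k$, and $H(1)=-\frac34$. The result follows from Theorem \ref{thm:main}(b).
\end{proof}

\section{Conclusion and further work}

Our results concern the order $N^2$ of the determinants, for integer exponents. They do not give the asymptotics of the polynomials themselves, which live on the scale $N$. For that purpose one would want a minimizer of \eqref{WR} in the limit $R\to\infty$, together with its regularity. We expect that the derivatives $2\partial\lambda_i$ of its eigenvalues are the branches of an algebraic spectral curve, which in the setting of \cite{KKL} should be the curve found there. We have not proved this. Such a minimizer would supply the $g$-functions and the contours for a steepest descent analysis in any phase.

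It would also be of interest to describe the support of the limiting zero current in Theorem \ref{thm:gin}(b), and to find out whether it meets the set $b=\bar a$ exactly at the topological transitions of the droplet.

\end{document}
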